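# Parameterized Hat Puzzles with Threshold Announcements: Whether Someone Learns Is Decidable, Whether Everyone Learns Is Not

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the muddy children protocol with finitely many hat colours and an unknown number of children, each of whom sees every hat but its own. The father makes a *threshold announcement*, that is, a Boolean combination of statements "at least $t$ children wear colour $a$". In every round, all children then say simultaneously and publicly whether they know their colour. We show that it is undecidable whether every child eventually learns its colour, for all numbers of children and all colourings satisfying the announcement. This holds for one fixed, large set of colours. In contrast, whether *some* child eventually learns is decidable for every number of colours, with an explicit cutoff. The two problems differ because the length of the initial silence can publish a linear invariant of the colour counts, which the announcement itself cannot express.

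## 1 Introduction

In the muddy children puzzle [4], a father tells $N$ children that at least one of them is muddy, and then asks again and again who knows their own state. Two facts hold for every $N$: some child eventually answers yes, and in the end all of them do. Now allow several hat colours and let the father say something else about the numbers of hats. Can these two facts be checked automatically, for all $N$ at once?

Stan and Lin [11] approach such questions through regular model checking. Their logic PPAL\* has iterated public announcements, and their semi-algorithm learns the *disappearance relation*, which orders states by the round in which they are eliminated. This relation is not regular for the unbounded muddy children puzzle, so they apply a counting abstraction by hand. They propose two ways forward: to exploit symmetry systematically in Presburger arithmetic, and to look for cutoffs. They also prove PPAL\* undecidable, but that proof uses arithmetic on agent indices and a complete accessibility relation. It does not cover anonymous children who see each other's hats.

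**Summary of Results.** We determine what the two proposals can achieve for threshold announcements. These are the announcements expressible in first-order logic with equality and one predicate per colour. They have no access to order, parity or comparisons between counts.

Firstly, cutoffs exist for the initial silence (§4). With $k$ colours and counting up to $T$, the states that survive every announcement of "nobody knows" are definable by counting up to $(2^k-1)T$. Hence someone learns for all $N$ if and only if someone learns for all $N\le k(2^k-1)T$. This also gives a decidable fragment of PPAL\* with iteration.

Secondly, and this is our main result, whether everyone learns is $\Pi^0_1$-complete for one fixed set of colours (§5). The hard instances are as favourable to counting abstraction as one could ask: the first yes always comes within $O(N)$ rounds, at a time that is a Presburger-definable function of the counts. Even so, there is no computable cutoff, and no sound semi-algorithm verifies all the correct instances.

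The first result rests on the fact that frequent colours are interchangeable while everyone is silent. The second shows how the protocol itself destroys this property. Once the length of the silence is public, the children's remaining doubts follow the steps of a counter machine.

## 2 Preliminaries

Let $C$ be a finite set of at least two *colours*. We identify a colour $a$ with its unit vector in $\mathbb N^C$. For $x\in\mathbb N^C$ and $J\subseteq C$, we write $x(J)=\sum_{a\in J}x(a)$ and $|x|=x(C)$.

A set $S\subseteq\mathbb N^C$ has *threshold* $T\ge1$ if membership of $x$ depends only on the coordinatewise minimum $\min(x,T)$. Such *threshold sets* are given as Boolean combinations of conditions $x(a)\ge t$. They are effectively closed under Boolean operations and under $S\mapsto\{y: y+a\in S\}$. Every condition $\sum_a w_ax(a)\ge d$ with $w_a\in\mathbb N$ defines a threshold set.

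We use the following classical fact [10]: there is a deterministic two-counter machine $\mathcal M$ such that the set of $c\in\mathbb N$ for which $\mathcal M$ halts from $(c,0)$ is $\Sigma^0_1$-complete.

## 3 Our Framework

Fix an announcement $S\subseteq\mathbb N^C$. A *world* is a colouring $s\in C^N$, with $N\ge1$, whose vector of colour counts $x$ lies in $S$. We apply functions of count vectors to worlds as well. A child of colour $a$ has the *observation* $x-a$. An *$i$-alternative* of $s$ is a world that differs from $s$ exactly at child $i$. Two such worlds are *adjacent*.

**Definition 3.1.** For $t=0,1,\dots$, the set $A_t(s)$ of children who *say yes* in round $t$ consists of those $i$ such that every $i$-alternative $s'$ satisfies $A_r(s')\ne A_r(s)$ for some $r<t$. The sequence $(A_t(s))_t$ is the *transcript* of $s$. We write $\tau(s)$ for the least $t$ with $A_t(s)\neq\emptyset$, or $\infty$ if there is none.

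We say that *someone learns* if $\tau(s)<\infty$ for every world $s$. We say that *everyone learns* if every child eventually says yes in every world. The latter holds exactly when adjacent worlds always have different transcripts.

For fixed $N$ both properties are decidable, since the partition of the worlds by past answers is refined until it stabilizes. Both parameterized problems therefore lie in $\Pi^0_1$.

**Example 3.2.** After "at least one is muddy", a world with $m$ muddy children has $\tau=m-1$. The silence thus publishes the exact value of $m$, although the announcement has threshold $1$.

The next lemma lets us certify a guess for $\tau$. Given a function $V$ from worlds to $\mathbb N$, call child $i$ *critical* at $s$ if all $i$-alternatives $s'$ have $V(s')<V(s)$.

**Lemma 3.3.** *Suppose that, at every world $s$:*

- *(a) if $V(s)>0$, every child has an alternative $s'$ with $V(s')\ge V(s)-1$;*
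- *(b) some child is critical.*

*Then $\tau=V$, and $A_{V(s)}(s)$ is the set of critical children.*

*Proof.* We show by induction on $t$ that $\tau(s)\ge t$ if and only if $V(s)\ge t$. Assume this for $t$, and let $V(s)\ge t$. Child $i$ says yes in round $t$ exactly when no $i$-alternative has value at least $t$. If $V(s)>t$, no child does, by (a). If $V(s)=t$, exactly the critical children do, and there is one by (b). ∎

## 4 A Cutoff for the First Yes

Call $W\subseteq\mathbb N^C$ *closed* if, whenever $x\in W$ and $x(a)>0$, there is $b\ne a$ with $x-a+b\in W$. Let $S_\infty$ be the greatest closed subset of $S$. A silent round deletes the vectors at which this condition fails, and each size has finitely many vectors. So $\tau(s)=\infty$ exactly when the count vector of $s$ lies in $S_\infty$.

**Theorem 4.1.** *If $|C|=k$ and $S$ has threshold $T$, then $S_\infty$ has threshold $T'=(2^k-1)T$. Consequently, someone learns if and only if $\tau(s)<\infty$ for all worlds with at most $kT'$ children. This is decidable, and for fixed $k$ it takes time polynomial in $T$ and the length of the announcement.*

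We prove separately that children can be added and removed.

**Lemma 4.2.** *If $x\in S_\infty$, $|x|\ge kT$ and $x(a)\ge T$, then $x+a\in S_\infty$.*

*Proof.* All such vectors $x+a$ lie in $S$. We show that they form a closed set. Take a colour $a'$ occurring in $x+a$.

If $a'\ne a$ or $x(a)>T$, choose $b\neq a'$ with $x'=x-a'+b\in S_\infty$. Then $x'(a)\ge T$, so $x'+a$ is the required alternative. Otherwise $a'=a$ and $x(a)=T$. Since $|x|\ge kT$, some $b\ne a$ has $x(b)\ge T$, and $x+b$ is the required alternative. ∎

**Lemma 4.3.** *If $x\in S_\infty$, then $\min(x,T')\in S_\infty$.*

*Proof.* Put $\eta(j)=(2^j-1)T$, so that $\eta(j+1)>2\eta(j)$. For $z\le x$, call $J\subseteq C$ *short* if $z(J)<x(J)$. Say that $x$ *supports* $z$ if $z\le x$ and every short $J$ has $z(J)\ge\eta(|J|)$. Every $x$ supports $\min(x,T')$.

Let $W$ be the set of vectors supported by a member of $S_\infty$. The condition on singletons gives $\min(z,T)=\min(x,T)$, so $W\subseteq S$. It remains to show that $W$ is closed.

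Let $z\in W$ and $z(a)>0$. Choose a supporting $x\in S_\infty$ with $x(a)$ minimal, and $b\ne a$ with $x'=x-a+b\in S_\infty$. Call a short set $J$ *tight* if $z(J)=\eta(|J|)$. The tight sets form a chain: the union of two incomparable ones would be short, larger than both, and would violate its bound.

If no tight set contains $a$ and omits $b$, then $x'$ supports $z-a+b$, and we are done.

Otherwise, let $J$ be the smallest tight set containing $a$. Then $b\notin J$. Pick $d\in J$ with $z(d)<x(d)$, and put $z'=z-a+d$. We claim that $x'$ supports $z'$. We have $x'-z'=(x-z)-d+b\ge0$. Let $J'$ be short for $(z',x')$.

- Suppose $J'$ is also short for $(z,x)$. Its sum decreases only if $a\in J'$ and $d\notin J'$, and then only by one. Such a set is not tight, by the choice of $J$, so its bound still holds.
- Otherwise $b\in J'$ and $d\notin J'$. Let $p=\max(|J|,|J'|)$. The set $J\cup J'$ is short for $(z,x)$ and has more than $p$ elements. Hence $z(J')\ge\eta(p+1)-\eta(p)>\eta(|J'|)$, and so $z'(J')\ge\eta(|J'|)$.

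This proves the claim. If $d=a$, then $x'$ supports $z$, contradicting the minimality of $x(a)$. So $d\neq a$, and $z'$ is the required alternative. ∎

*Proof of Theorem 4.1.* Lemma 4.3 passes from $x$ to $\min(x,T')$. Since $T'\ge kT$, repeated use of Lemma 4.2 passes back. So $S_\infty$ has threshold $T'$, and it is determined by its vectors of size at most $kT'$. These are computed by iterated deletion among at most $(kT'+1)^k$ vectors. ∎

In the notation of [11], "nobody knows" is the formula $\nu\equiv\forall i\,\bigwedge_{a\in C}\langle i\rangle\neg a_i$.

**Corollary 4.4.** *On the hat structure with state space $C^*$, parameterized model checking is decidable for closed PPAL\* formulas in which indices are only tested for equality, all announced formulas are closed, and iteration occurs only in the form $\{\nu!\}^*\bot$.*

*Proof.* By induction on the formula, for each threshold state space $S$ we compute an equivalent first-order formula with equality. For $\langle i\rangle\psi$, take the disjunction over $a\in C$ of the translation of $S\wedge\psi$ with the colour of $i$ replaced by $a$. A closed announcement replaces $S$ by another threshold set. Finally, $\{\nu!\}^*\bot$ defines $S\setminus S_\infty$, to which Theorem 4.1 applies. ∎

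## 5 Undecidability of the Full Protocol

**Theorem 5.1.** *There is a finite set of colours $C$ for which it is $\Pi^0_1$-complete to decide, given a threshold set $S\subseteq\mathbb N^C$, whether everyone learns. Hardness holds even for announcements under which $\tau$ is a Presburger-definable function of the colour counts and $\tau=O(N)$.*

From $c$ we compute an announcement under which everyone learns if and only if $\mathcal M$ does not halt from $(c,0)$. Section 5.1 gives a way to prescribe the length of the silence. Section 5.2 encodes $\mathcal M$ so that the encoding is faithful once a certain quantity $F$ is public. Section 5.3 makes the first yes publish $F$, and Section 5.4 analyses the remaining rounds.

### 5.1 Timers

Let $C_0$ be a set of *base colours*, containing a colour $H$. Let $P\subseteq\mathbb N^{C_0}$ be a threshold set in which every vector has exactly $h$ children of colour $H$.

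A *timer* consists of a threshold set $Y\subseteq\mathbb N^{C_0}$, on which $y(H)$ is constant and at least $h-1$, and a function
$$\theta(y)=g+\sum_{a\ne H}w_a\,y(a)$$
that is at least $1$ on $Y$. Here $g\in\mathbb Z$, and the $w_a$ are pairwise distinct natural numbers.

**Lemma 5.2.** *Take finitely many timers with disjoint domains, and let $h$ be large enough in terms of their coefficients $g,w_a$. One can compute a threshold set $P'$, each of whose vectors contains a new colour, and a function $V:P'\to\mathbb N$. For the announcement $P\cup P'$ and any extension of $V$ to $P$, they satisfy the following.*

1. *If $y\in\mathbb N^{C_0}$ lies in the domain of a timer $\theta$, then exactly two vectors $y+a$ lie in $P'$. Their values are $\theta(y)$ and $\theta(y)-1$, and all $H$-children are critical in both. For other $y\in\mathbb N^{C_0}$, there are no such vectors.*
2. *Conditions (a) and (b) of Lemma 3.3 hold at all worlds of $P'$.*
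3. *Adjacent worlds of $P'$ have different values.*

*The set of new colours depends only on the list of coefficients.*

*Proof.* The set $P'$ is a union of one *ladder* per timer. Each ladder has its own *private* colours.

Fix a timer, and let $M=4+\max_a w_a$. Place one colour at each *level* $0,\dots,M$. The base colour $a\neq H$ goes to level $w_a$, the colour $H$ goes to level $M$, and the other levels receive private colours. In particular, levels $M-1$ and $M-2$ are private. A colour at level $j$ has *weight* $j$, and a child wearing such a colour is a *token*. We also add private *marker* colours $m_j^b$ of weight $j-2+b$, for $2\le j\le M+1$ and $b\in\{0,1\}$.

A vector is in *stage* $j$, for $1\le j\le M$, if:

- for each $i$ with $j<i\le M+1$, exactly one child wears $m_i^0$ or $m_i^1$;
- all other children are tokens of level at most $j$;
- for each $i$ with $2\le i\le j$, at least $j-i+1$ tokens have level at least $i$;
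- if $j=M$ and all tokens wear base colours, then their count vector lies in $Y$.

Let $V$ be the total weight minus $d$, where $d=M\,y(H)+M-g$ for $y\in Y$. Take $h$ so large that $h-1\ge M$ and $d>M(M+1)/2$. The ladder consists of the vectors in some stage with $V\ge0$. It is a threshold set. For $y\in Y$, it contains $y+m_{M+1}^b$ with value $\theta(y)-1+b$, and these are its only vectors with just one privately coloured child.

*Adjacency.* The domains are disjoint, so different ladders are not adjacent. Within a ladder there are three kinds of change: a token changes level, a marker flips its bit, or the only token of level $j$ in stage $j$ becomes $m_j^b$ (or conversely). Each kind changes the weight, which proves (3).

*Condition (b).* Stage $j$ has a token of level $j$. For $j=1$ this is because the markers weigh at most $M(M+1)/2<d$ in total. All alternatives of such a token lie in the same ladder and have smaller weight, so it is critical. In stage $M$ these tokens are the $H$-children, which completes (1).

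*Condition (a).* For each child in stage $j$, we give a change that lowers the weight by at most one and leads to a vector in some stage.

- A marker flips its bit.
- A token of level $j$ moves to level $j-1$, unless $j\ge2$ and it is alone on its level. In that case it becomes $m_j^1$.
- If $j<M$, a token of lower level moves up to level $j$.
- If $j=M$, a token of level below $M-1$ moves up to $M-1$.
- If $j=M$, a token of level $M-1$ moves up to $M$, provided another token wears a private colour. Otherwise it moves down to $M-2$. This is allowed because the condition for $i=M-2$ then forces at least two tokens onto level $M$.

If $V>0$, the new vector has $V\ge0$ and so lies in the ladder. ∎

### 5.2 Encoding the Machine

**Lemma 5.3.** *There are a finite set of colours $Q$ and a constant $\kappa$ with the following property. From $c$ one can compute a threshold set $K\subseteq\mathbb N^Q$, a threshold subset of* bad *vectors, and functions $F,B:K\to\mathbb N$ satisfying (1)–(5) below. Here $n=|x|$, and vectors $x$ and $x-a+a'$ of $K$, with $a\ne a'$, are called* linked *if they have the same value of $F$.*

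1. *For each $x\in K$ and each colour $a$ occurring in $x$, exactly one $a'$ gives a linked vector. Along a link, $B$ changes by exactly one.*
2. *We have $n\le F\le13n$ and $B\le2n-1$. Bad vectors have $B=2n-1$.*
3. *Every vector of $K$ is connected by links to a bad vector if and only if $\mathcal M$ does not halt from $(c,0)$.*
4. *Between vectors of $K$ at $\ell_1$-distance at most $2$, both $F$ and $B$ change by at most $\kappa$.*
5. *For each integer $\lambda\ge5$, the set $K$ splits into finitely many threshold sets on which $\lambda F+2B$ and $\lambda F-2B$ are affine, each with pairwise distinct coefficients in $\mathbb N$. The list of these affine functions does not depend on $c$.*

*Proof.* **A conservative machine.** Consider the three-counter program that repeats the following forever:

- increment counter 1 until it is at least $c$;
- run $\mathcal M$ on counters 1 and 2, incrementing counter 3 after each step;
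- when $\mathcal M$ halts, empty all three counters.

No cycle of configurations stays within one of these phases. So any cycle passes through a complete emptying phase, followed by the run of $\mathcal M$ from $(c,0)$. Hence a cycle exists if and only if that run halts.

We simulate the program on vectors $X=(X_0,\dots,X_{12})$, whose coordinates we call *classes*. Counter $i$ is $X_{4i}$. An increment moves one unit from class $4i-2$ to class $4i-3$, and one from class $4i-1$ to class $4i$. A decrement makes the opposite moves. If a required unit is missing, the machine enters a sink state. Every step preserves $X_0$, $\sum_jX_j$ and $\sum_j(j+1)X_j$.

Subdivide each transition into four, the last three being idle. The control graph then has no loops and at most one transition on each pair of states. It has a proper $2$-colouring $\chi$ with $\chi(\text{sink})=1$. Number the transitions $e=1,\dots,L-1$, and consider only configurations $(q,X)$ with $X_0\ge L\geq 3$.

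Transition $e$ has a threshold guard, a set $D_e$ of classes that lose a unit, and a permutation $\pi_e$ of the classes, fixing $0$, that says where these units go. Only the guards depend on $c$. Each configuration outside the sink state has exactly one successor.

If $\mathcal M$ does not halt, there is no cycle. As $\sum_j X_j$ is preserved, every configuration then leads to the sink state. If $\mathcal M$ halts, a large enough supply of units gives a cycle. By determinism, the weakly connected component of this cycle contains no sink configuration.

**Boxes and tubes.** The colours in $Q$ are the triples $(q,j,b)$ of a control state, a class and a bit. The *box* of $(q,X)$ consists of the vectors $x$ that use only $q$-colours and satisfy $x(q,j,0)+x(q,j,1)=X_j$ for all $j$.

Consider a step $(q,X)\to(q',X')$ by transition $e$. Its *source port* is the vector $p$ in the first box in which the children with bit $1$ are $e$ children of class $0$ and one child of each class in $D_e$. Define the recolouring
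$$\varphi_e(q,j,0)=(q',j,0),\qquad \varphi_e(q,j,1)=(q',\pi_e(j),1).$$
The *target port* $\varphi_e(p)$ lies in the second box. The *tube* of the step consists of the vectors obtained from $p$ by recolouring some, but not all, of the children. The number of children with class $0$ and bit $1$ identifies $e$, so each port belongs to exactly one step.

Let $K$ be the union of all tubes and all boxes, with the ports removed. It is a threshold set. A vector is *bad* if it lies in the box of a sink configuration and all its bits are $1$. It is not a port, because $X_0\ge L$.

On a box, put $F=\sum_j(j+1)X_j$. On a tube, let $F$ be the common value of its two boxes. If $\beta$ children have bit $1$ and $\omega$ children have a state $q$ with $\chi(q)=1$, put
$$B=\beta+\min\bigl(\max(\omega,1),\,n-1\bigr).$$

Property (2) is immediate. Both $F$ and $B$ differ from fixed linear forms by amounts bounded independently of $c$, which gives (4).

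For (5), take one piece for the boxes of each control state. Split the tubes of each transition according to the counts of their bit-$1$ colours, which are bounded. On a piece, a colour $(q,j,b)$ whose count can vary has coefficient $\lambda(j+1)\pm2(b+\chi(q))$. Two such colours of the same class differ in exactly one of $b$ and $\chi(q)$, so these coefficients are distinct. Colours of constant count can be given any unused coefficients, by adjusting the constant term.

**Links.** For (1), let $y=x-a$. We must show that exactly two vectors $y+a'$ lie in $K$ and have value $F(x)$.

Suppose first that $y$ uses two control states. Then every completion of $y$ lies in a tube of the unique transition $e$ between them. Let $\hat y$ be $y$ with its recoloured children mapped back by $\varphi_e^{-1}$. The completions are $y+a'$ and $y+\varphi_e(a')$, where $\hat y+a'$ is a source port of $e$. The value of $F$ determines the class of $a'$, and the prescribed bit-$1$ counts determine its bit. So there are exactly two completions. They have the same $\beta$, and their values of $\omega$ are consecutive and lie in $[1,n-1]$.

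Suppose now that $y$ uses only one state $q$. Represent each port by the tube vector in which just the added child is recoloured, by $\varphi_e$ or its inverse. Let other box vectors represent themselves. A representative has the same $F$ and $B$ as the vector it represents. The completions of $y$ in $K$ are exactly the representatives of the box vectors $y+(q,j,b)$. The value of $F$ determines $j$. The two choices of $b$ give two vectors of the same box, and their values of $B$ differ by one.

**Connectivity.** The *cell* of a configuration is its box without the ports, together with the tubes of its incoming and outgoing steps. By the previous two paragraphs, every link lies within a cell.

A tube is connected, because the $n$-cube without two antipodal vertices is connected for $n\ge3$. A box is connected by bit flips, and each flip gives a link between representatives. So each cell is connected. Two cells meet exactly when their configurations are joined by a step. The components of $K$ therefore correspond to the weakly connected components of the configuration graph, which proves (3). ∎

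### 5.3 The First Yes

The base colours are those of $Q$, two *compass* colours $u_0,u_1$, a *reservoir* colour $R$, two *reporter* colours $r_+,r_-$, and $H$. For a vector $z$ over these colours, let $x$ be its $Q$-part, and put
$$v=z(u_0)+z(u_1),\qquad\rho=z(R).$$
Call $z$ *punctured* if $x$ is bad and $z(u_0)=0$. The set $P$ of *base vectors* consists of the unpunctured $z$ with
$$x\in K,\qquad v\ge2,\qquad z(r_+)=z(r_-)=1,\qquad z(H)=h.$$

Fix an integer $\lambda\geq 5$ with $\lambda>2\kappa$. Then fix an integer $\mu\ge\lambda\kappa+2\kappa+3$ such that $\mu-1$ exceeds all the coefficients in Lemma 5.3(5). Define
$$E=2B(x)+z(u_1)-z(u_0),\qquad f_\pm=\lambda F(x)+\mu v\pm E,$$
$$\Delta(E,\rho)=\max\bigl(|E|-\rho,\ (E+\rho)\bmod 2\bigr),$$
$$V(z)=1+\lambda F(x)+\mu(v+\rho)+\rho-\Delta(E,\rho).$$

Lemma 5.3(2) gives $f_\pm\ge1$ and $V\ge1$. The number $\Delta(E,\rho)$ is the least absolute value reachable from $E$ by exactly $\rho$ steps of $\pm1$. Therefore
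$$V=1+\min(f_+,f_-)\quad\text{if }\rho=0.\tag{i}$$
If $y+R$ is a base vector, then so are $y+u_0$ and $y+u_1$, and
$$V(y+R)=1+\max\bigl(V(y+u_0),V(y+u_1)\bigr).\tag{ii}$$

The function $\Delta$ is $1$-Lipschitz in each argument. By Lemma 5.3(4) and the choice of $\lambda$ and $\mu$, the following hold between base vectors.

- **(iii)** Changing a $Q$-colour into $u_0$, $u_1$ or $R$ increases $V$.
- **(iv)** A change within $Q$ that alters $F$ also alters $V$.

We attach timers to the observations $y$ of base vectors as follows.

- If $y+R$ is a base vector, there is no timer.
- If $y+r_\pm$ is a base vector and $y(R)=0$, the timer is $f_\pm$.
- Otherwise the timer is a function $\theta_\infty$ such that $\theta_\infty(y)\ge V(y+a)$ for every base vector $y+a$.

In the second case, Lemma 5.3(5) splits $f_\pm$ into finitely many timers. The compass colours have coefficients $\mu-1$ and $\mu+1$, and $R,r_+,r_-$ have constant counts. In the third case, $V$ is at most a constant times the number of children not wearing $H$. So any sufficiently large distinct coefficients will do, and we split the domain according to $y(H)\in\{h-1,h\}$.

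No coefficient depends on $c$ or $h$. We can therefore fix $h$ and apply Lemma 5.2. Our announcement is $S=P\cup P'$, and its set of colours does not depend on $c$.

**Lemma 5.4.** *We have $\tau=V$. In a base world with $\rho\ge1$, the first children to say yes are exactly the $R$-children. In a base world with $\rho=0$, only reporters say yes first: $r_+$ does if and only if $E\le0$, and $r_-$ does if and only if $E\ge0$.*

*Proof.* By Lemma 5.2(2), it suffices to check Lemma 3.3 at base worlds.

An $R$-child has no timer. By (ii) and (iii), its best alternative has value $V-1$. If $\rho=0$, the alternatives of the reporter $r_\pm$ have values $f_\pm$ and $f_\pm-1$. By (i), this reporter satisfies (a), and it is critical exactly when $f_\pm=\min(f_+,f_-)$.

Every other child can change to $R$ or has the timer $\theta_\infty$. In both cases it has an alternative of value at least $V$, so it satisfies (a) and is not critical. ∎

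In particular, $\tau$ is Presburger-definable and $\tau=O(N)$, with a constant independent of $c$.

Call a link between $Q$-parts, or a change between $u_0$ and $u_1$, a *move*. Call a base world *balanced* if $|E|\le\rho+1$.

**Lemma 5.5.** *Two adjacent worlds have the same value of $\tau$ and the same first nonempty answer set if and only if both are balanced base worlds with $\rho\ge1$ and they differ by a move.*

*Proof.* Adjacent worlds of $P'$ have different values, by Lemma 5.2(3). If a world of $P'$ is adjacent to a base world, then the $H$-children are critical in the former and not in the latter. Between base worlds, every change other than a move alters $V$, by (ii)–(iv).

A move preserves $F$, $v$ and $\rho$, and changes $E$ by $\pm2$. If both worlds are balanced, then $\Delta=(E+\rho)\bmod2$ in both, so $V$ is preserved. If one of them has $|E|\ge\rho+2$, then $\Delta$ changes by $2$.

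It remains to compare the answers at two balanced worlds that differ by a move. If $\rho=0$, they have $E=1$ and $E=-1$, so different reporters say yes. If $\rho\ge1$, the same $R$-children say yes in both. ∎

### 5.4 The Remaining Rounds

Fix a balanced base world with $\rho\ge1$, and let $t_0$ be its value. Call the children with colours in $Q\cup\{u_0,u_1\}$ *active*. Let $G$ be the connected graph of all colourings reachable from this world by moves, where we allow punctured and unbalanced colourings too.

By Lemma 5.3(1), each active child $i$ has exactly one move $s\to s^i$ at each vertex $s$. The quantities $n,F,v,\rho$ are constant on $G$, and $E$ changes by $\pm2$ along each edge. Define
$$Z^-=\{E<-\rho-1\},\qquad Z^+=\{E>\rho+1\}\cup\{\text{punctured vertices}\},\qquad Z=Z^-\cup Z^+.$$
Let $\delta^-$, $\delta^+$ and $\delta$ be the distances in $G$ to these three sets. The distance to an empty set is $\infty$.

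**Lemma 5.6.** *Let $s\in G\setminus Z$ and $1\le t\le\delta(s)$. An active child $i$ says yes in round $t_0+t$ if and only if $\delta(s^i)<t$. In particular, the first active child says yes in round $t_0+\delta(s)$, and none ever does if $Z=\emptyset$.*

*Proof.* By Lemma 5.5, the alternatives of $s$ that remain after round $t_0$ are its neighbours in $G\setminus Z$. So, at every world of $G\setminus Z$, all inactive children say yes from round $t_0+1$ on.

We argue by induction on $t$. If $\delta(s^i)=0$, then $s^i$ is not a world or has already been excluded. If $1\le\delta(s^i)<t$, an active child said yes at $s^i$ in an earlier round, while none did at $s$. If $\delta(s^i)\ge t$, the two worlds have had the same answers so far. ∎

Information thus spreads through $G$ from $Z^-$ and from $Z^+$. The remaining danger is that it reaches both ends of an edge in the same round. The compass children settle this case, because their answers show which side it came from.

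**Lemma 5.7.** *If $Z\ne\emptyset$, then adjacent vertices of $G\setminus Z$ have different transcripts.*

*Proof.* We first make two observations.

*Parity.* If $\delta^-$ is finite, it differs by exactly one across each edge of $G\setminus Z$, and the same holds for $\delta^+$. For $\delta^-$, all shortest paths from outside $Z^-$ end at the same value of $E$, and each edge changes $E$ by $\pm2$.

For $\delta^+$, note that $E\le 2(2n-1)+v$ on $G$, with equality at punctured vertices. If this bound exceeds $\rho+1$, then $Z^+=\{E>\rho+1\}$. Otherwise $Z^+$ consists of the punctured vertices alone. In either case, all shortest paths from outside $Z^+$ again end at the same value of $E$.

*Direction.* Let $\ell$ be a compass child and $s\in G\setminus Z$. Whenever the distance concerned is finite,
$$\delta^-(s^\ell)<\delta^-(s)\iff s_\ell=u_1,\qquad\quad \delta^+(s^\ell)<\delta^+(s)\iff s_\ell=u_0.$$
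For the second equivalence, let $s\notin Z^+$ with $s_\ell=u_0$, and take a shortest path to $Z^+$. Give $\ell$ the colour $u_1$ all along this path. The result is a walk from $s^\ell$ to $Z^+$. If the path moved $\ell$, the walk is shorter. If it did not, its endpoint was not punctured and so had $E>\rho+1$. As $E$ has been raised by $2$ throughout, the walk then reaches $Z^+$ one step earlier.

If instead $s_\ell=u_1$, then $s^\ell\notin Z^+$, and the same argument applied to $s^\ell$ gives $\delta^+(s)<\delta^+(s^\ell)$. The first equivalence is proved in the same way, with the two colours exchanged and no punctures to consider.

Now let $s$ and $s'=s^i$ lie in $G\setminus Z$. If $\delta(s)\ne\delta(s')$, their transcripts differ by Lemma 5.6. Otherwise let $t$ be the common value. By the parity observation, after possibly exchanging $s$ and $s'$, we have
$$\delta^-(s)=\delta^+(s')=t,\qquad\delta^+(s)=\delta^-(s')=t+1.$$
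Since $v\ge2$, there is a compass child $\ell\ne i$. It wears the same colour in both worlds. At $s$ we have $\delta^+(s^\ell)\ge t$, so $\ell$ says yes in round $t_0+t$ exactly when it wears $u_1$. At $s'$, by symmetry, it says yes in that round exactly when it wears $u_0$. The transcripts therefore differ. ∎

*Proof of Theorem 5.1.* Suppose that $\mathcal M$ does not halt from $(c,0)$. By Lemma 5.3(3), from any vertex of any graph $G$ we can reach a bad $Q$-part, and then flip all compass children to $u_1$. So $G$ contains a punctured vertex, and $Z\neq\emptyset$. By Lemmas 5.5 and 5.7, adjacent worlds always have different transcripts. Hence everyone learns.

Suppose that $\mathcal M$ halts. Choose $x\in K$ that is not connected to a bad vector, and a base world with this $Q$-part, $v=2$ and $\rho=4|x|$. Its graph $G$ has no punctured vertex, and $|E|\le4|x|$ throughout $G$. So $Z=\emptyset$. By Lemma 5.6, no active child ever learns its colour.

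This proves $\Pi^0_1$-hardness. The properties of $\tau$ were noted after Lemma 5.4, and membership in $\Pi^0_1$ was noted in §3. ∎

**Corollary 5.8.** *For the colour set of Theorem 5.1, no computable function of the announcement is a cutoff for "everyone learns". No sound semi-algorithm verifies all threshold announcements under which everyone learns, even if it is also given a Presburger definition of the disappearance relation of "nobody knows" on count vectors.*

*Proof.* Each size is decidable, so a computable cutoff would decide the problem. In our instances the disappearance relation is $V(z)\le V(z')$, whose Presburger definition is computable from $c$. Such a semi-algorithm would therefore enumerate a $\Pi^0_1$-complete set. ∎

## 6 Related and Future Work

**Related Work.** The closest work is that of Stan and Lin [11], which supplies the problem, the disappearance relation, and the proposals concerning symmetry and cutoffs. Gierasimczuk and Szymanik [5] use a counting representation to characterize the quantifier announcements that make the two-colour puzzle solvable. Borodin et al. [2] solve many individual puzzles under the simultaneous protocol used here. Van Ditmarsch [3] points out that making each child's answer public is a different update from announcing only whether somebody knows. Our analysis after the first yes uses the individual answers.

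Apt and Kozen [1] showed that parameterized verification is undecidable in general. Miller and Moss [9] showed that satisfiability with iterated announcements is undecidable. In Theorem 5.1, the colours, the visibility relation and the protocol are all fixed, and only a threshold announcement varies. Kouvaros and Lomuscio [7] obtain cutoffs for temporal-epistemic properties of other classes of systems.

Two ingredients of our proof adapt known ideas. Restarting a counter machine so that halting becomes the existence of a bounded infinite run is a standard device; compare Mayr [8]. Joining boxes by tubes is a form of the connected sum from combinatorial topology, with worlds viewed as facets as in [6].

**Future Work.** Our set of colours is large, and we have not tried to reduce it. We do not determine the least number of colours for which "everyone learns" is undecidable. We also leave open the case of threshold $1$, where the father may only talk about which colours occur. Finally, we do not know whether the exponential dependence on $k$ in Theorem 4.1 is necessary.
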